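# Approximate Symmetries of 2-Layer ReLU-Networks: Two Spare Neurons Separate Hard from Easy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversing a ReLU neuron changes the network function by a linear map. We show that this symmetry determines how much overparameterization efficient learning requires. Consider a two-layer teacher with Gaussian hidden weights, Gaussian inputs in dimension $d$, $k$ outputs, slightly noisy labels and polynomial width $m\ge C_k\,d\log d$. A bias-free student with $m+2k$ neurons can be fitted to any inverse-polynomial loss in polynomial time. We prove that $m+2k-1$ neurons are not enough, unless worst-case lattice problems have efficient quantum algorithms. For students with biases the threshold is $m+k$. For one output and a bias-free student of width $m$, we determine the best efficiently attainable loss up to a factor $d^{1+o(1)}$. The main tool is an approximate version of the classification of two-layer symmetries, valid for students with spare neurons and unbounded weights.

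## 1 Introduction

Let $f(x)=\sum_{j=1}^m v_j(w_j\cdot x)_+$ be a two-layer ReLU network with $w_j\in\mathbb R^d$ and $v_j\in\mathbb R^k$. Since $2(t)_+=|t|+t$,

$$f(x)=\tfrac12\sum_j v_j|w_j\cdot x|+\tfrac12Lx,\qquad L=\sum_jv_jw_j^\top. \tag{1}$$

The function therefore depends on the *orientations* of the neurons, meaning the choices between $w_j$ and $-w_j$, only through $L$. Reversing the neurons in a set $J$ changes $f$ by the linear map $-\sum_{j\in J}v_jw_j^\top$.

For $k=1$, Petzka, Trimmel and Sminchisescu [22] proved that irreducible networks have no symmetries other than permutations, positive rescalings and these reversals. A reversal can be compensated by two additional neurons that together compute a linear function. No compensation is needed only in the degenerate case where the sum over $J$ vanishes. They also remark that degenerate situations might have effects when they hold approximately.

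We identify such an effect in the standard teacher–student model. The *teacher* $f$ has independent weights $w_j\sim N(0,I_d/d)$ and $v_j$ uniform in $\{\pm1\}^k$. Here $k$ is fixed and $d\le m\le d^K$ for a fixed $K$. An *example* is a pair $(x,f(x)+\nu\xi)$ with independent standard Gaussian $x$ and $\xi$. The noise level is $\nu=d^{-c_0}$ for an arbitrary constant $c_0\ge0$. A *student* of width $m'$ is a function

$$g(x)=b_0+\sum_{i=1}^{m'}a_i(u_i\cdot x+b_i)_+,\qquad |u_i|=1,$$

with no bound on its weights. It is *bias-free* if $b_1=\dots=b_{m'}=0$. Its *loss* is $\|g-f\|^2=\mathbb E_x|g(x)-f(x)|^2$.

**Definition 1.** *We say that $r$ spare neurons suffice if, for every constant $c$, some polynomial-time algorithm computes from examples a student of width at most $m+r$ and loss at most $d^{-c}$, with probability $1-o(1)$ as $d\to\infty$.*

A student of width $m$ and loss zero always exists, so spare neurons can only serve to make a good student easier to find. Experiments with small teachers show that spurious local minima largely disappear at width $m+2$ [16, 25]. Such findings concern particular training methods. Are there natural learning problems on which *every* efficient method needs spare neurons, and how many does it need?

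We answer this exactly for $m\ge C_k\,d\log d$, under a standard worst-case lattice assumption. The number is $2k$ for bias-free students and $k$ for students with biases. This is the cost of one linear neuron per output. The upper bound follows known methods, and the matching lower bound is our main result. We also bound the loss attainable without spare neurons from both sides, and we show that the weights can be statistically identifiable and yet hard to recover.

## 2 Earlier work and lattice problems

Exact two-layer symmetries were studied further in [10, 11, 23]. In particular, Dereich and Kassing [10] determine when a minimal representation needs one or two additional neurons. Berner et al. [3] show that close functions need not have close parameters, and they prove stability on a restricted parameter space. A lower bound for learning cannot restrict the student in this way.

Awasthi et al. [2] recover neurons up to orientation by tensor decomposition and return a network with two additional neurons. Chen et al. [7] give an algorithm that uses queries. Orientations are also a known bottleneck in model extraction [5, 6].

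Existing hardness results use worst-case data [13], specially constructed teachers [17], perturbed three-layer teachers [8], or random weights with a specially constructed input distribution [9]. Mondelli and Montanari [21] treat random weights and Gaussian inputs, for polynomial activations and under a conjecture on tensor decomposition. We know of no earlier reduction from a worst-case problem to learning two-layer ReLU networks whose hidden weights and inputs are both Gaussian.

Our lower bounds use the following assumption.

**Lattice assumption.** *For no constant $c$ do polynomial-size quantum circuits approximate the shortest independent vectors problem within a factor $n^c$, in the worst case, for infinitely many dimensions $n$.*

We need two of its consequences.

**Theorem [1, 12, 20, 24].** *Suppose the lattice assumption holds. Let $m$, $d$ and a prime $Q\ge n^2$ be polynomially bounded in $n$.*

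*(SIS) Given a uniform $A\in\mathbb Z_Q^{n\times m}$, an efficient algorithm has negligible probability of finding a nonzero $(t,e)\in\mathbb Z^m\times\mathbb Z^n$ of Euclidean norm at most $Q/n$ with $At\equiv e \pmod Q$.*

*(LWE) Let $B\in\mathbb Z_Q^{m\times n}$ and $Z\in\mathbb Z_Q^{n\times d}$ be uniform. Let $E$ have independent entries obtained by rounding $N(0,2n)$. Then $BZ+E \bmod Q$ is computationally indistinguishable from a uniform matrix.*

This form of (SIS) follows from the usual one by multiplying with the inverse of an $n\times n$ block. The matrix form of (LWE) follows by a hybrid argument over the columns.

## 3 Two-layer ReLU teachers

Throughout, $d$ is large, and *with high probability* means with probability $1-o(1)$. Implied constants may depend on $k$, $K$ and other fixed exponents. Algorithms receive real numbers rounded to polynomially many bits. All distributions below can be sampled to this precision with negligible error, and we suppress the rounding.

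Write $\hat w_j=w_j/|w_j|$ and $\mu=d^{-1/3}$. We call the teacher **regular** if $\frac12\le|w_j|\le2$ and $|\hat w_i\cdot\hat w_j|\le\mu$ for all $i\ne j$. Gaussian tail bounds show that this holds with high probability.

**Definition 2.** *A student neuron $i$ is a neighbor of the teacher neuron $j$ if $|u_i\cdot\hat w_j|\ge0.9$. We denote by $S$ the set of $j$ with more than one neighbor. We denote by $J$ the set of $j$ that have exactly one neighbor $i$ and satisfy $u_i\cdot w_j<0$.*

For a regular teacher, each student neuron is a neighbor of at most one $j$. Thus $J$ is the set of neurons that the student has reversed. Any threshold in $[0.8,0.95]$ would do, even one varying from pair to pair, so rounding does not affect the arguments.

The next example shows two things that a student can do with spare neurons.

**Example 1.** *One spare neuron supplies any multiple of a single $w_j$, because*
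$$v(w\cdot x)_++c\,w\cdot x=(v+c)(w\cdot x)_+-c(-w\cdot x)_+ .$$
*Two neurons with diverging weights can converge to a function that is not a network: $\frac1t\big[((w+tu)\cdot x)_+-(w\cdot x)_+\big]$ tends to $(u\cdot x)\mathbf 1_{w\cdot x>0}$ as $t\to0$.*

The first construction explains the sum over $S$ in the following lemma. The second shows why the lemma does not follow from the exact classification by taking limits.

**Lemma 1.** *Let $f$ be regular and $0<\delta\le m^{-3}$. Let $g$ be a student of width at most $m+k-1$, or a bias-free student of width at most $m+2k-1$. Suppose $\|g-f\|\le\delta^9$. Then every teacher neuron has a neighbor, $|S|<2k$, and there are a unit vector $\lambda\in\mathbb R^k$ and reals $c_j=O(m)$ with*
$$\Big|\sum_{j\in J}(\lambda\cdot v_j)w_j-\sum_{j\in S}c_jw_j\Big|=O(m\delta).$$

Without spare neurons we obtain a much better dependence on the loss.

**Lemma 2.** *Let $k=1$, let $f$ be regular, and let $g$ be a bias-free student of width at most $m$. Suppose $\|g-f\|\le\varepsilon$, where $1/m\le\varepsilon=o(m^{-1/2})$. Then every teacher neuron has exactly one neighbor, and*
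$$\Big|\sum_{j\in J}v_jw_j\Big|=O(\sqrt m\,\varepsilon).$$

An accurate student that reverses many neurons thus exhibits an approximate linear relation among the $w_j$. Such relations are hard to find when the coefficients must be integers. The next lemma is a variant of the reduction of Vafa and Vaikuntanathan [26]. See [4] for a different application of that reduction to neural networks.

**Lemma 3.** *Suppose the lattice assumption holds, and fix $c,\eta>0$. A polynomial-time algorithm that is given $w_1,\dots,w_m$ has probability $o(1)$ of finding a nonzero $t\in\mathbb Z^m$ with $|t|_1\le d^c$ and $|\sum_jt_jw_j|\le d^{-\eta}$.*

It remains to exclude that the learner finds the true orientations. We do so for learners with much more information than examples provide.

**Definition 3.** *Let $s_1,\dots,s_m$ be secret, independent, uniform signs. An informed learner is a polynomial-time algorithm that receives all $v_j$ and all $z_j=s_jw_j$. It may request labels $f(x)+\nu\xi$, with fresh noise, at adaptively chosen points with $|x|\le d$.*

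An informed learner can simulate any polynomial-time algorithm that uses examples. The proof of the next lemma adapts the lossy-matrix technique of [14, 19].

**Lemma 4.** *There is a constant $C_k$ such that the following holds under the lattice assumption for $m\ge C_k\,d\log d$. If an informed learner outputs $o\in\{\pm1\}^m$, then with high probability, for every $v\in\{\pm1\}^k$, we have $o_j\ne s_j$ for at least $49\%$ of the indices $j$ with $v_j=v$.*

Everything except the orientations can be estimated efficiently. This is essentially known [2], and we include a short proof for our model.

**Lemma 5.** *For every $c$, a polynomial-time algorithm computes from examples, with high probability and up to a permutation of the neurons, the vectors $v_j$, vectors $\tilde z_j$ within $d^{-c}$ of $\pm w_j$, and a matrix $\tilde L$ within $d^{-c}$ of $L$.*

We can now state the main result. All proofs are in the appendix.

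**Theorem 1.**

*(i) For bias-free students, $2k$ spare neurons suffice. For students with biases, $k$ suffice. If $m\le(2-\eta)d$ for a constant $\eta>0$, none are needed.*

*(ii) Suppose the lattice assumption holds and $m\ge C_k\,d\log d$. An informed learner has probability $o(1)$ of reaching loss at most $m^{-216k}$ with a bias-free student of width at most $m+2k-1$, or with any student of width at most $m+k-1$.*

*Under the hypotheses of (ii), the least number of spare neurons that suffices is therefore exactly $2k$ without biases and exactly $k$ with biases.*

Part (ii) applies to every training method that runs in polynomial time, whatever its initialization, objective or step sizes. It also applies to methods that train a wide network and then compress it.

We have not optimized the exponent $216k$. In the basic case we can locate the attainable loss much more precisely. For comparison, $\mathbb E\|f\|^2=m/2$ when $k=1$.

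**Theorem 2.** *Let $k=1$, $m\ge C_1d\log d$ and $\eta>0$. Consider bias-free students of width at most $m$.*

*(i) Loss $d^{1+\eta}/m$ is attainable from examples in polynomial time, with high probability.*

*(ii) Under the lattice assumption, an informed learner attains loss $d^{-\eta}/m$ with probability $o(1)$.*

Finally, at widths of order $d\log d$, identifiability of the weights does not make them computable.

**Theorem 3.**

*(i) Let $m=O(d\log d)$. For every $c$, polynomially many examples determine all $w_j$ within $d^{-c}$, up to a permutation and with high probability.*

*(ii) Suppose the lattice assumption holds and $m\ge C_k\,d\log d$. If an informed learner outputs $m$ vectors, then with high probability at most $52\%$ of the $w_j$ lie within distance $1/4$ of one of them.*

The label noise is used only in Lemma 4. It limits the precision with which $L$ can be observed. This matters because lattice reduction can solve noiseless problems of this kind [27].

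## 4 Other activations and deep neural networks

LeakyReLU, GELU, SiLU and softplus all satisfy $\sigma(t)-\sigma(-t)=\gamma t$ for a constant $\gamma$. The hardness of weight recovery extends to these activations, and to a wide layer inside a deep network.

**Corollary 1.** *Let $\sigma$ be such an activation and put $f_\sigma(y)=\sum_jv_j\sigma(w_j\cdot y)$. Let $G_1,G_2$ be efficiently computable maps that do not depend on the $w_j$. Suppose that $G_1$ is polynomially bounded on the permitted queries and that $G_2$ has a polynomial Lipschitz constant. Then Lemma 4 and Theorem 3(ii) hold for noisy labels of $G_2\circ f_\sigma\circ G_1$.*

Indeed,
$$f_\sigma(y)=\tfrac12\sum_jv_j\big[\sigma(z_j\cdot y)+\sigma(-z_j\cdot y)\big]+\tfrac\gamma2Ly .$$
Given the $z_j$, the labels depend on the secret signs only through $L$, and with a polynomial Lipschitz constant. Apart from efficient evaluation, this is the only property of the labels that Appendix D uses.

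## 5 Conclusion

A random two-layer network almost surely has no exact symmetry that reverses neurons. Approximate reversals nevertheless control the complexity of learning it. An efficient learner must orient about half of the neurons wrongly. It must then cancel the resulting linear error, either with spare neurons or by solving a lattice problem.

Our results do not cover widths between $2d$ and $C_k\,d\log d$, and Theorem 2 leaves a gap of about a factor $d$. The algorithm that uses $2k$ spare neurons is spectral. We do not know whether gradient descent succeeds at the same width.

## A Proof of Lemma 1

*Proof.* The difference $h=g-f$ is a network with $M\le3m$ neurons. We write $Dh$ for its Jacobian and use the operator norm for matrices.

**Step 1: the Jacobian is small at most points.** We claim that for standard Gaussian $x$,
$$\mathbb P\big(\|Dh(x)\|>\delta\big)\le3\delta^3. \tag{2}$$
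Put $p=\delta^3$ and $\theta=p/M$. Let $z$ be an independent standard Gaussian vector, and let $x_\varphi=x\cos\varphi+z\sin\varphi$.

For a unit vector $u$ we have $u\cdot x_\varphi=R\cos(\varphi-\varphi_0)$, where $\varphi_0$ is uniform and independent of $R$. Hence a given affine hyperplane meets the arc $|\varphi|\le\theta$ with probability at most $2\theta/\pi$. Outside an event of probability $p$, the arc therefore lies in one linear region of $h$, and
$$h(x_\theta)-h(x_{-\theta})=2\sin\theta\;Dh(x)z .$$
By Markov's inequality, the left side has norm at most $2\|h\|/\sqrt p$ outside an event of probability $p$. Projecting $z$ onto a top right singular vector of $Dh(x)$ gives $|Dh(x)z|\ge p\|Dh(x)\|$ outside another such event. Thus, with probability at least $1-3p$,
$$\|Dh(x)\|\le2M\|h\|p^{-5/2}\le6m\delta^{3/2}\le\delta .$$

**Step 2: crossing the teacher's hyperplanes.** For each $j$, let $x_j$ be a standard Gaussian vector conditioned on $0<\hat w_j\cdot x_j<\delta^2$. Let $x_j'$ be its mirror image in $w_j^\perp$. Both have density at most $3/\delta^2$ relative to the Gaussian measure. By (2), $\|Dh\|\le\delta$ at all $2m$ points, outside an event of probability $18m\delta$.

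For a neuron $(u,b)$ with $|u|=1$, let $\beta$ be the length of the component of $u$ orthogonal to $w_j$. Call the neuron *close to $j$* if $\beta<\delta$ and $|b|<\delta$.

A neuron can change its state between $x_j$ and $x_j'$ only if $|u\cdot y+b|\le\delta^2$, where $y$ is the projection of $x_j$ onto $w_j^\perp$. Here $u\cdot y\sim N(0,\beta^2)$. If the neuron is not close to $j$, this event has probability at most $\delta$. For $\beta\ge\delta$ this is immediate. For $|b|\ge\delta$ it holds because every centered normal density is at most $1/(2\delta)$ outside $(-\delta/2,\delta/2)$.

There are at most $3m^2$ pairs of a neuron and an index $j$, and $18m\delta+3m^2\delta<1$. We can therefore fix the points so that $\|Dh\|\le\delta$ at all of them and only neurons close to $j$ change state between $x_j$ and $x_j'$. By regularity, the only such teacher neuron is $j$ itself.

Let $C_j$ be the set of student neurons that change state. Call $i\in C_j$ positive or negative according to the sign of $u_i\cdot w_j$. The positive ones are active at $x_j$ and the negative ones at $x_j'$. Let $P_j$ and $N_j$ be the sums of $a_iu_i^\top$ over the positive and the negative members. Comparing the Jacobians at $x_j$ and $x_j'$ gives
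$$\|P_j-N_j-v_jw_j^\top\|\le2\delta. \tag{3}$$
In particular, $C_j$ is nonempty. Its members are neighbors of $j$, so the sets $C_j$ are disjoint. Every $j$ has a neighbor, and hence $|S|\le m'-m<2k$. We call the student neurons outside $\bigcup_jC_j$ *free*.

**Step 3: evaluating at a typical point.** A close neuron and the corresponding half-space $\{\pm w_j\cdot x>0\}$ disagree on a set of Gaussian measure $O(\delta)$. Together with (2), this shows that there is a point $x$, lying with $-x$ on no hyperplane, such that both $x$ and $-x$ have the following properties:

- $\|Dh\|\le\delta$ at the point.
- For every $j$, the positive members of $C_j$ are active exactly if teacher neuron $j$ is active, and the negative members exactly if it is not.

If $g$ is bias-free, we replace $x$ by $-x$ if necessary, so that at most half of the free neurons are active at $x$.

Let $F$ be the sum of $a_iu_i^\top$ over the free neurons active at $x$. Then
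$$Dh(x)=F+\sum_jN_j+\sum_{j:\,w_j\cdot x>0}\big(P_j-N_j-v_jw_j^\top\big),$$
so $\|F+\sum_jN_j\|\le(2m+1)\delta$.

Let $J'$ be the set of $j$ for which $C_j$ has fewer positive than negative members. Note that $J'\setminus S=J$. The *minority* of $C_j$ consists of its positive members if $j\in J'$, and of its negative members otherwise. Let $\mathcal R$ consist of all minorities and all free neurons active at $x$. Using (3) to replace $N_j$ for $j\in J'$, we obtain
$$\Big\|\sum_{j\in J'}v_jw_j^\top-\sum_{i\in\mathcal R}a_iu_i^\top\Big\|\le5m\delta. \tag{4}$$

**Step 4: counting.** The number $m'-m$ equals $\sum_j(|C_j|-1)$ plus the number of free neurons. The minority of $C_j$ has at most $\lfloor|C_j|/2\rfloor$ members.

If $m'\le m+k-1$, it follows that $|\mathcal R|\le m'-m<k$. In this case we put $\mathcal R_0=\emptyset$.

In the bias-free case, let $\mathcal R_0$ contain one member of each nonempty minority. Then $\mathcal R\setminus\mathcal R_0$ contains at most $(|C_j|-1)/2$ members of each $C_j$ and at most half of the free neurons. Hence $|\mathcal R\setminus\mathcal R_0|\le(m'-m)/2<k$.

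In both cases there is a unit vector $\lambda$ orthogonal to all $a_i$ with $i\in\mathcal R\setminus\mathcal R_0$. By (4),
$$\Big|\sum_{j\in J'}(\lambda\cdot v_j)w_j-\sum_{i\in\mathcal R_0}(\lambda\cdot a_i)u_i\Big|\le5m\delta .$$
The first sum has norm $O(m)$. The fewer than $2k$ vectors $u_i$ with $i\in\mathcal R_0$ lie within $2\delta$ of vectors $\pm\hat w_j$ with distinct $j\in S$. Their Gram matrix is thus $I+o(1)$, which gives $\lambda\cdot a_i=O(m)$.

Replacing these $u_i$ by $\pm\hat w_j$ causes an error $O(m\delta)$. Moving the terms with $j\in J'\cap S$ into the second sum completes the proof. □

## B Proof of Lemma 2

For scalar $h$, let $H_p(h)$ be its normalized Hermite coefficient tensor of order $p\ge1$. We use the following standard facts. The map $H_p$ is linear, vanishes on constants, and satisfies $\|H_p(h)\|_F\le\|h\|$. For unit $u$ we have $H_p((u\cdot x)_+)=\kappa_pu^{\otimes p}$, where $\kappa_1=\frac12$ and $\kappa_p\neq0$ for even $p$.

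*Proof.* Fix an even constant $\ell$ with $(2\mu)^{\ell-1}\le m^{-10}$. Put $\alpha_j=v_j|w_j|$, $\omega_j=\hat w_j^{\otimes\ell}$ and $\psi_i=u_i^{\otimes\ell}$. The Gram matrices of the $\omega_j$ and of the $\hat w_j^{\otimes(\ell-1)}$ are within $m^{-9}$ of the identity.

Applying $H_{2\ell}$ to $g-f$ shows that the matrices
$$T=\sum_j\alpha_j\omega_j\omega_j^\top,\qquad T'=\sum_ia_i\psi_i\psi_i^\top$$
satisfy $\|T'-T\|_F=O(\varepsilon)$. The matrix $T$ has $m$ singular values of size at least $1/3$. Hence $T'$ has rank $m$, and its nonzero singular values are at least $1/4$. In particular $m'=m$, and the $\psi_i$ form a basis of the range of $T'$.

Let $P$ and $P'$ be the orthogonal projections onto the ranges of $T$ and $T'$. With the pseudoinverse $T'^{+}$ we have $(I-P)P'=(I-P)(T'-T)T'^{+}$. Therefore
$$\|(I-P)P'\|_F=O(\varepsilon). \tag{5}$$

For every unit vector $u$, the two Gram estimates give
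$$|Pu^{\otimes\ell}|^2\le(1+O(m^{-9}))\sum_j(u\cdot\hat w_j)^{2\ell}\le(1+O(m^{-9}))\max_j(u\cdot\hat w_j)^2 .$$
So the angle $\theta_i$ between $u_i$ and the nearest line $\mathbb Rw_j$ satisfies
$$\sin^2\theta_i\le|(I-P)\psi_i|^2+O(m^{-9}). \tag{6}$$
By (5), $\theta_i=O(\varepsilon)$. Since $\varepsilon=o(\mu)$, the inner products of $u_i$ with all other $\hat w_{j'}$ are at most $2\mu$ in absolute value.

Suppose two student neurons have the same nearest line $\mathbb Rw_j$. After sign changes, which do not affect the $\psi_i$, their directions $u\ne u'$ are both within $O(\varepsilon)$ of $\hat w_j$. The vector $y=(u^{\otimes\ell}-u'^{\otimes\ell})/|u-u'|$ lies in the range of $P'$ and has norm at least $1$. From
$$(u-u')\cdot\hat w_j=(u-u')\cdot\big(\hat w_j-\tfrac{u+u'}2\big)$$
we get $|y\cdot\omega_j|=O(\varepsilon)$. For $j'\neq j$ we have $|y\cdot\omega_{j'}|\le\ell(2\mu)^{\ell-1}$. Thus $|Py|=O(\varepsilon)$, which contradicts (5).

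We may therefore number the student neurons so that neuron $j$ is the unique neighbor of teacher neuron $j$. Then $|\psi_j-\omega_j|=O(\varepsilon)=o(m^{-1/2})$, so the matrix with columns $\psi_j$ has operator norm at most $2$. Summing (6) and using (5) now gives $\sum_j\theta_j^2=O(\varepsilon^2)$.

Next,
$$\omega_j^\top(T'-T)\omega_j=a_j\cos^{2\ell}\theta_j-\alpha_j+O\big(m^{-9}(1+\max_i|a_i|)\big).$$
The squares of the left sides sum to $O(\varepsilon^2)$. Choosing $j$ with maximal $|a_j|$ shows that $\max_i|a_i|=O(1)$. It follows that $\sum_j(a_j-\alpha_j)^2=O(\varepsilon^2)$.

Put $\chi_j=-1$ for $j\in J$ and $\chi_j=1$ otherwise. We have shown that
$$\sum_j|a_ju_j-\chi_jv_jw_j|^2=O(\varepsilon^2).$$
Applying $H_1$ to $g-f$ gives $|\sum_ja_ju_j-\sum_jv_jw_j|\le2\varepsilon$. By the Cauchy–Schwarz inequality, $|\sum_j(1-\chi_j)v_jw_j|=O(\sqrt m\,\varepsilon)$. □

## C Proof of Lemma 3

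We first explain how to hide residues in Gaussian numbers. Let $Q$ be a polynomially bounded prime, and put $\Theta=Q\sqrt d\log d$. The *code* of a real number $y$ is $\lfloor\Theta y\rfloor\bmod Q$.

If $y\sim N(0,1/d)$, then $\Theta y/Q$ has standard deviation $\log d$. By Poisson summation, its fractional part has density $1+O(e^{-2\pi^2\log^2d})$. So the code is uniform up to a negligible error.

To *lift* a residue is to sample $y\sim N(0,1/d)$ conditioned on having that code. This can be done efficiently, and the lift of a uniform residue is negligibly far from $N(0,1/d)$. For any fixed residue, $\sqrt d\,y$ is a standard Gaussian conditioned on a union of equal intervals with period $1/\log d$. Hence $\sqrt d\,|y|\le\log d$ except with negligible probability.

*Proof of the lemma.* We may assume $\eta\le1$. Let $n=\lceil d^{\eta/4}\rceil$, let $Q$ be a prime between $d^{c+2}$ and $2d^{c+2}$, and let $A\in\mathbb Z_Q^{n\times m}$ be uniform.

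Choose a uniformly random set $I$ of $n$ coordinates. Define the restriction $w_j^I$ by lifting column $j$ of $A$, and draw the other coordinates of $w_j$ from $N(0,1/d)$. Up to a negligible error, the $w_j$ have the required distribution and are independent of $I$.

Suppose that the algorithm finds $t$ as in the lemma. By independence and Markov's inequality, with conditional probability at least $3/4$,
$$\Big|\sum_jt_jw_j^I\Big|\le2\sqrt{n/d}\;d^{-\eta}.$$
The integer vector $e=\sum_jt_j\lfloor\Theta w_j^I\rfloor$ then satisfies $e\equiv At\pmod Q$, and
$$|t|+|e|\le(1+\sqrt n)d^c+2Q\sqrt n\,d^{-\eta}\log d\le Q/n .$$
By (SIS), the algorithm succeeds with probability $o(1)$. □

## D Proof of Lemma 4

*Proof.* Let $n=\lceil\sqrt d\rceil$. Let $Q\ge n^2$ be a prime of polynomial size, to be chosen depending on the learner.

Given $A\in\mathbb Z_Q^{m\times d}$, run the following experiment. Lift the rows of $A$ to vectors $z_j$. Draw $s$ and the $v_j$ uniformly, put $w_j=s_jz_j$, and run the learner. Accept if its output violates the conclusion of the lemma.

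For uniform $A$, this is the experiment of the lemma up to a negligible error. It runs in polynomial time. By (LWE), it suffices to show that it accepts with probability $o(1)$ when $A=BZ+E$.

Let $B_j$ and $E_j$ be the rows of $B$ and $E$, written as column vectors. With high probability:

- all entries of $E$ are at most $n$ in absolute value;
- all entries of $\sqrt d\,z_j$ are at most $\log d$ in absolute value;
- every $v\in\{\pm1\}^k$ occurs at least $m/2^{k+1}$ times among the $v_j$.

Fix $B$, $Z$, $E$, the $z_j$ and the $v_j$ with these properties. The signs $s$ remain uniform. Define
$$Y(s)=\sum_js_jv_j\big(\lfloor\Theta z_j\rfloor-E_j\big)^\top\in\mathbb Z^{k\times d}.$$

We first count the values of $Y$. We have $Y(s)\equiv\big(\sum_js_jv_jB_j^\top\big)Z\pmod Q$, so $Y(s)$ takes at most $Q^{kn}$ values modulo $Q$. Its entries are at most $2mQ\log^2d$ in absolute value, so each residue leaves at most $m^2$ possibilities for an entry. Since $n\log Q=O(\sqrt d\log d)$, the number of values of $Y(s)$ is at most
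$$Q^{kn}m^{2kd}\le m^{3kd}. \tag{7}$$
For large $d$ this holds whatever the polynomial size of $Q$.

By (1), the labels depend on $s$ only through $L=\sum_js_jv_jz_j^\top$. The entries of $L$ and $Y(s)/\Theta$ differ by at most $m(n+1)/Q$. Suppose that we answer the learner's requests with $Y(s)/\Theta$ in place of $L$. This changes the distribution of each label by $O\big(m(n+1)d^2/(Q\nu)\big)$ in total variation. The learner makes polynomially many requests, so we can choose $Q$ such that the total change is $o(1)$.

In the modified experiment, fix also the noise and the learner's random bits. The output $o$ is then a function of $Y(s)$. By (7), it takes at most $m^{3kd}$ values.

For each fixed $o$ and $v$, Hoeffding's inequality bounds the probability that $s$ differs from $o$ on fewer than $49\%$ of the indices with $v_j=v$ by $\exp(-10^{-4}m/2^k)$. The acceptance probability is therefore at most
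$$2^km^{3kd}\exp(-10^{-4}m/2^k)+o(1).$$
For large $d$, the bound $m\ge C_k\,d\log d$ implies $m/\log m\ge C_kd/2$. So this probability is $o(1)$ for a suitable $C_k$. □

## E Proof of Lemma 5

*Proof.* Assume that $f$ is regular. Put $\zeta=d^{-c}m^{-20}$, fix a constant $\ell\ge2$ with $m\mu^{\ell}\le\zeta$, and let $\omega_j=\hat w_j^{\otimes\ell}$.

The tensors $H_1$, $H_{2\ell}$ and $H_{2\ell+2}$ of the $k$ outputs have polynomially many entries. Each entry is the mean of a statistic of one example with polynomial variance. We can therefore estimate all these tensors within $\zeta$ in Frobenius norm. The tensors $H_1$ give $\tilde L$.

Draw a standard Gaussian $y\in\mathbb R^d$. With high probability $|y|^2\le2m$. Contract the estimate of $H_{2\ell+2}/\kappa_{2\ell+2}$ for the first output with $y\otimes y$. Up to an error $O(m\zeta)$, the result is
$$\sum_j\beta_j\omega_j\omega_j^\top,\qquad\beta_j=v_{j1}|w_j|(\hat w_j\cdot y)^2 .$$

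For $i\ne j$, given $\hat w_i\cdot y$, the variable $\hat w_j\cdot y$ is Gaussian with variance at least $1/2$. Hence $\mathbb P(|\beta_i-\beta_j|\le t)=O(\sqrt t)$, and likewise $\mathbb P(|\beta_j|\le t)=O(\sqrt t)$. With high probability, the numbers $0,\beta_1,\dots,\beta_m$ are thus separated by $m^{-5}$.

The matrix with columns $\omega_j$ is within $O(\zeta)$ of a matrix with orthonormal columns. By the Davis–Kahan theorem, the eigenvectors for the $m$ eigenvalues of largest modulus give the $\pm\omega_j$ within $O(m^6\zeta)$. Reshape each of them into a $d\times d^{\ell-1}$ matrix. Its top left singular vector gives $\pm\hat w_j$ with the same order of error.

Finally, contract the estimates of $H_{2\ell}/\kappa_{2\ell}$ with the $2\ell$-th tensor power of this vector. This gives $v_j|w_j|$ within $O(m^7\zeta)$, and hence $v_j$ exactly and $\tilde z_j$ to the required accuracy. □

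## F Proof of Theorem 1

*Proof of (i).* Apply Lemma 5 with a sufficiently large exponent. By (1), the function
$$\tilde f(x)=\sum_jv_j(\tilde z_j\cdot x)_++\tfrac12\Big(\tilde L-\sum_jv_j\tilde z_j^\top\Big)x \tag{8}$$
is within any prescribed inverse polynomial of $f$.

Each of the $k$ coordinates $y\cdot x$ of the linear term equals $(y\cdot x)_+-(-y\cdot x)_+$, which takes two neurons. With biases, the single neuron $(y\cdot x+d|y|)_+-d|y|$ represents it up to an exponentially small error.

For $m\le(2-\eta)d$ we use the box relaxation studied in [18]. Gordon's theorem [15] states that a standard Gaussian $d\times m$ matrix $G$ and a closed subset $\mathcal T$ of the unit sphere with Gaussian width $W$ satisfy
$$\min_{t\in\mathcal T}|Gt|\ge\sqrt{d-1}-W-a$$
with probability at least $1-e^{-a^2/2}$. The nonnegative unit vectors have $W\le\sqrt{m/2}$. Hence, with high probability, there is a constant $c_\eta>0$ such that $|\sum_jt_jv_{j1}w_j|\ge c_\eta|t|$ for all $t\ge0$.

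Write $\tilde z_j\approx s_jw_j$, and let $\tilde L_1$ be the first row of $\tilde L$. Minimize the convex function
$$\Big|\sum_jp_jv_{j1}\tilde z_j-\tilde L_1\Big| \tag{9}$$
over $p\in[-1,1]^m$. The value at $p=s$ is $o(1)$. For any $p$ with value $o(1)$, apply the lower bound to $t_j=1-p_js_j\ge0$. This gives $|p-s|=o(1)$. Rounding $p$ recovers all orientations and yields a student of width $m$. □

*Proof of (ii).* Suppose that an informed learner succeeds with probability bounded away from zero for infinitely many $d$. We construct an algorithm that contradicts Lemma 3. Given the $w_j$, it draws the $v_j$ and $s_j$, runs the learner, and computes $S$ and $J$.

The neighbor relation depends only on the student and the $z_j$. So the learner could itself output the following signs: $o_j=\operatorname{sign}(u_i\cdot z_j)$ if $i$ is the only neighbor of $j$, and $o_j=1$ otherwise. If $j$ has exactly one neighbor, then $j\in J$ if and only if $o_j\neq s_j$.

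Assume that the learner succeeds and that $f$ is regular. Lemma 1 applies with $\delta=m^{-12k}$. In particular, all but fewer than $2k$ indices have exactly one neighbor. By Lemma 4, outside an event of probability $o(1)$,
$$\{v_j: j\in J\}=\{\pm1\}^k. \tag{10}$$

Let $\lambda$ and $(c_j)_{j\in S}$ be as in Lemma 1. These are at most $3k$ real numbers. By Dirichlet's approximation theorem, there is an integer $1\le D\le m^{9k}$ such that every coordinate of $D(\lambda,c)$ is within $m^{-3}$ of the corresponding coordinate of an integer vector $(\Lambda,\Gamma)$. Since $|D\lambda|\ge1$, we have $\Lambda\ne0$. Define
$$t_j=\begin{cases}\Lambda\cdot v_j,& j\in J,\\ -\Gamma_j,& j\in S,\\ 0,&\text{otherwise.}\end{cases}$$
By (10), $t\ne0$. Moreover,
$$\Big|\sum_jt_jw_j\Big|\le D\cdot O(m\delta)+O(m\cdot m^{-3})=O(m^{-2}),$$
which is at most $1/d$ for large $d$.

The entries of $(\Lambda,\Gamma)$ are at most $m^{9k+2}$ in absolute value. Since $k$ is fixed, the algorithm can try all such vectors in polynomial time. It thereby finds a nonzero, polynomially bounded $t$ with $|\sum_jt_jw_j|\le1/d$. This contradicts Lemma 3. □

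## G Proof of Theorem 2

*Proof of (ii).* We may assume $\eta\le1$. If the learner succeeds and $f$ is regular, Lemma 2 applies with $\varepsilon=(d^{-\eta}/m)^{1/2}$. Every $j$ then has exactly one neighbor, and $|\sum_{j\in J}v_jw_j|\le d^{-\eta/3}$.

As in Appendix F, Lemma 4 shows that $J\neq\emptyset$ outside an event of probability $o(1)$. The vector $t_j=v_j\mathbf 1_{j\in J}$ is then a relation as in Lemma 3. So the success probability is $o(1)$. □

*Proof of (i).* We first choose orientations that leave a small linear error. We then spread this error over many neurons.

Apply Lemma 5 with an exponent so large that the estimation errors contribute at most $m^{-2}$ to the loss. We view $\tilde L$ as a vector. Choose a random set $H$ of $\lfloor m/2\rfloor$ indices and uniform signs $o_j$ for $j\in H$. Put
$$y=\tilde L-\sum_{j\in H}o_jv_j\tilde z_j .$$
Its norm is $O(\sqrt m)$ in probability.

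The zonotope $\{\sum_{j\notin H}p_jv_j\tilde z_j:|p_j|\le1\}$ has support function $\sum_{j\notin H}|\tilde z_j\cdot u|$. By symmetrization and the contraction inequality,
$$\mathbb E\sup_{|u|=1}\Big|\sum_{j\notin H}\Big(|w_j\cdot u|-\sqrt{2/(\pi d)}\Big)\Big|\le4\sqrt m .$$
Since $m/d\to\infty$, with high probability the zonotope contains the centered ball of radius $m/(4\sqrt d)$, and this ball contains $y$.

By linear programming, find a vertex of the polytope of all $p$ that represent $y$. At most $d$ of its coordinates differ from $\pm1$. Round these independently, without changing their means, to obtain signs $o_j$ for $j\notin H$. The remainder
$$\Delta=\tilde L-\sum_{j=1}^mo_jv_j\tilde z_j$$
has second moment $O(d)$. So $|\Delta|\le\sqrt d\log d$ with high probability.

Put $q=\Delta/|H|$ and output the width-$m$ student
$$g(x)=\sum_{j\notin H}v_j(o_j\tilde z_j\cdot x)_++\sum_{j\in H}v_j\big((o_j\tilde z_j+v_jq)\cdot x\big)_+ .$$
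In the decomposition (1), $g$ has the same linear term as the function $\tilde f$ in (8). Up to the estimation errors, $2(g-f)$ therefore equals
$$e(x)=\sum_{j\in H}v_j\big(|o_j'w_j\cdot x+v_jq\cdot x|-|w_j\cdot x|\big),$$
where the $o_j'$ are uniform signs independent of the teacher.

Let $b=3\sqrt d\,(\log d)^2/m$. The points with $|q\cdot x|>b$ or $|x|<\sqrt d/2$ have negligible measure. Since $|e(x)|\le m|q\cdot x|$, they contribute negligibly to $\|e\|^2$.

At all other points, the inequality $\big||\alpha+\beta|-|\alpha|-\beta\operatorname{sign}\alpha\big|\le2|\beta|\mathbf 1_{|\alpha|\le|\beta|}$ gives
$$|e(x)|\le b\,\Big(\Big|\sum_{j\in H}o_j'\operatorname{sign}(w_j\cdot x)\Big|+2\,\#\{j:|w_j\cdot x|\le b\}\Big).$$
The right side does not involve $q$. For fixed $x$ with $|x|\ge\sqrt d/2$, the sum has second moment at most $m$, and the count is binomial with mean at most $2mb$. The right side therefore has second moment
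$$O\big(b^2(m+m^2b^2)\big)=O\big(d(\log d)^8/m\big).$$
Integrating over $x$ and applying Markov's inequality shows that the loss is at most $d^{1+\eta}/m$ with high probability. □

## H Proof of Theorem 3

*Proof of (i).* For a nonempty set $I$, the sum $\sum_{j\in I}v_{j1}w_j$ is Gaussian with covariance at least $I_d/d$. It has norm at most $\rho$ with probability at most $(2\rho)^d$.

Since $m=O(d\log d)$, there is an inverse polynomial $\rho$ with $2^m(2\rho)^d=o(1)$. With high probability, all these sums then have norm greater than $\rho$. Apply Lemma 5 with error at most $\min\{d^{-c},\rho/(4m)\}$. The true orientations are then the unique minimizer of (9) over $\{\pm1\}^m$, and exhaustive search finds them. □

*Proof of (ii).* For a regular teacher, the $2m$ vectors $\pm z_j$ have pairwise distances greater than $1/2$. Each output vector is therefore within $1/4$ of at most one of them, and we say that it *covers* that vector.

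Let $n_2$ count the indices $j$ for which both $\pm z_j$ are covered. Let $n_0$ count those for which neither is covered, and $n_1$ those for which only $w_j$ is covered. There are $m$ output vectors, so $n_2\le n_0$.

If exactly one of $\pm z_j$ is covered, let $o_j$ be its sign. Otherwise choose $o_j$ at random. With high probability, $o$ agrees with $s$ on at least
$$n_1+\tfrac12(n_0+n_2)-o(m)\ \ge\ n_1+n_2-o(m)$$
indices. By Lemma 4, the number $n_1+n_2$ of covered teacher weights is at most $0.52\,m$ with high probability. □
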